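\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{amsthm}

\title{Concept Classes of Almost Maximum Hardness \\
       and the Gap between No-Clash and Recursive Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sm}{\setminus}
\newcommand{\seq}{\subseteq}
\newcommand{\Ft}{{\mathbb F}_2}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\VCD}{\mathrm{VCD}}

\begin{document}

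\maketitle

\begin{abstract}
The recursive teaching dimension of a finite concept class $\cC$ never
exceeds $\log|\cC|$. Tournaments with the strong $S_k$-property yield
classes that come within $2\log\log|\cC|+O(1)$ of this bound although a
single example suffices in the No-Clash model. We show that a loss of this
order is unavoidable, whatever construction is used: every class with at
least two concepts satisfies
\[
\RTD(\cC) \le \log|\cC| - \tfrac14\log\log|\cC| + \tfrac12\log\NCTD(\cC) + 4 .
\]
The largest recursive teaching dimension of a class of size $N$ and No-Clash
teaching dimension at most $d$ is therefore $\log N-\Theta(\log\log N)$ for
all $1\le d\le(\log N)^{1/2-\varepsilon}$. Behind this is a structure
theorem: a class that has many instances and is almost as hard to teach as
its size permits contains a large subclass of small affine dimension
over $\Ft$. For classes induced by tournaments we obtain more. The
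coefficient $\frac14$ becomes $1$, finding their largest teaching dimension
is equivalent to the tournament problem of Sch\"utte and Erd\H{o}s, and their
teaching dimension is at most linear in their VC-dimension.
\end{abstract}

\section{Introduction}

Every finite concept class $\cC$ can be taught with at most $\log|\cC|$
examples in the recursive model of teaching~\cite{DFSZ2014}.\footnote{All
logarithms are to base $2$.} Simon~\cite{Sim2023} discovered that this bound
is nearly attained by classes for which one example is enough in the
No-Clash model. His classes are induced by random tournaments, and their
recursive teaching dimension is at least $\log|\cC|-2\log\log|\cC|-O(1)$.
In~\cite{Sim2022}, he traced the separation back to the strong
$S_k$-property. He also obtained a concrete version of it, with leading term
$\frac12\log|\cC|$, from the tournaments of Graham and Spencer~\cite{GS1971}.

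This leaves open how far apart the two models can really be. In particular,
can a class be as easy as possible in one model and, up to an additive
constant, as hard as possible in the other? The strong $S_k$-property cannot
produce such a class, because it forces a tournament to have $\Omega(k2^k)$
vertices~\cite{SS1965}. But that property is much more than teaching asks
for. It demands that every labeling of $k$ instances occurs, whereas a class
is hard to teach as soon as no labeling occurs \emph{exactly once}. Affine
spaces over $\Ft$ exploit the difference. They have $2^k$ concepts and
recursive teaching dimension $k$, so they lose nothing.

We make two contributions. The first and main one is that a small loss is
possible only in the presence of linear structure, unless the class has few
instances (Theorem~\ref{th:structure}). Since linear structure is expensive
in the No-Clash model, we obtain the inequality stated in the abstract
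(Theorem~\ref{th:main}). It answers the above question in the negative and
shows that random tournaments are optimal, among all concept classes, up to
the coefficient of $\log\log|\cC|$. To our knowledge, it was not known before
that the loss has to be unbounded, even for No-Clash teaching dimension~$1$.

The closest earlier result that we know is the theorem of Kleitman and
Spencer~\cite{KS1973} on $k$-independent families. It bounds the number of
instances of a class in which all labelings of any $k$ instances occur.
Theorem~\ref{th:structure} is a counterpart for classes in which labelings
may be missing. Its proof uses the edge-isoperimetric inequality for the
cube~\cite{Hart1976}. The step from affine dimension to No-Clash teaching uses
the rank argument for fooling sets from~\cite{DHS1996}.

Our second contribution concerns classes induced by tournaments, where a
short direct argument is available. It gives a converse to the implication
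in~\cite{Sim2022}: a tournament whose class is hard to teach contains a
tournament with the weak $S_{k-1}$-property. Together with a method of Alon et
al.~\cite{ABKKW2006}, it also shows that even the worst-case teaching dimension
of these classes is $O(\VCD)$. For arbitrary classes, the recursive teaching
dimension is $O(\VCD^2)$~\cite{HWLW2017}, and a matching lower bound has
recently appeared~\cite{Quad2026}.

We do not determine the coefficient of $\log\log|\cC|$. For bounded No-Clash
teaching dimension it lies between $\frac14$ and $2$, and for tournaments
between $1$ and $2$. Narrowing the latter interval would improve the known
bounds on minimum tournaments with the weak or the strong $S_k$-property
(Remark~\ref{rem:gap}).

\medskip
Section~\ref{sec:definitions} collects the definitions.
Section~\ref{sec:hard} introduces hard classes and balanced classes. The
structure theorem is proved in Section~\ref{sec:structure}.
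Section~\ref{sec:implications} draws the consequences for teaching, first for
arbitrary classes and then for tournaments.

\section{Tournaments, Teaching Models and Affine Dimension}
\label{sec:definitions}

Sections~\ref{subsec:tournaments} and~\ref{subsec:teaching} contain standard
material. Section~\ref{subsec:affine} introduces the two parameters that
occur in the structure theorem.

\subsection{Tournaments} \label{subsec:tournaments}

A \emph{tournament} $G=(V,E)$ is an orientation of a complete graph, and its
\emph{order} is $|V|$. We say that $x$ \emph{beats} $y$ if $(x,y)\in E$. The
subtournament on $W\seq V$ is written $G[W]$. A set $D\seq V$ is
\emph{dominating} if every vertex outside $D$ is beaten by a vertex in $D$.
The least size of such a set is denoted by $\gamma(G)$.

\begin{definition}[Weak and Strong $S_k$-Property~\cite{E1963,Sim2022}]
A tournament of order at least $k$ has the \emph{weak $S_k$-property} if, for
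every set $A$ of $k$ vertices, some vertex beats all members of $A$. It has
the \emph{strong $S_k$-property} if, for every such $A$ and every $B\seq A$,
some vertex outside $A$ beats all members of $B$ and no member of $A\sm B$.
\end{definition}

Let $f(k)$ and $F(k)$ be the least orders of tournaments with the weak and
the strong $S_k$-property, respectively. By~\cite{SS1965,E1963,Sim2022},
\begin{equation} \label{eq:known}
(k+2)2^{k-1}-1 \le f(k) \le F(k) = O(k^2 2^k) \enspace .
\end{equation}
See~\cite{J2026} for a recent account of the bounds on $f(k)$.

\subsection{Teaching Models} \label{subsec:teaching}

A \emph{concept class} $\cC$ is a non-empty set of functions from a finite
domain $\cX$ to $\{0,1\}$. We identify concepts with subsets of $\cX$ when
convenient. Elements of $\cX$ are \emph{instances}, and a \emph{sample of
size $i$} assigns labels from $\{0,1\}$ to $i$ distinct instances. We write
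$\cC[S]$ for the set of concepts in $\cC$ that are consistent with the sample
$S$. The VC-dimension $\VCD(\cC)$ is the largest size of a set of instances
on which $\cC$ realizes all labelings.

\begin{definition}[Teaching Dimensions~\cite{GK1995,ZLHZ2011,KSZ2019}]
Let $\cC$ be a concept class.
\begin{enumerate}
\item
$\TD(C,\cC)$ is the least size of a set $D\seq\cX$ such that no concept in
$\cC\sm\{C\}$ agrees with $C$ on $D$. Its maximum over $C\in\cC$ is
$\TD(\cC)$, and its minimum is $\TD_{min}(\cC)$.
\item
The \emph{recursive teaching dimension} $\RTD(\cC)$ is the maximum of
$\TD_{min}(\cC')$ over all non-empty $\cC'\seq\cC$.\footnote{This is
equivalent to the original recursive definition~\cite{DFSZ2014}.}
\item
An \emph{NC-teacher} assigns a set $T(C)\seq\cX$ to each $C\in\cC$ in such a
way that no two distinct concepts $C,C'$ agree on $T(C)\cup T(C')$. The
\emph{No-Clash teaching dimension} $\NCTD(\cC)$ is the least $d$ for which
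there is an NC-teacher all of whose sets have size at most $d$.
\end{enumerate}
\end{definition}

\noindent
An NC-teacher for a class restricts to an NC-teacher for each subclass.

\subsection{Equivalent Instances and Affine Dimension} \label{subsec:affine}

Each instance $a$ defines a function $v_a$ from concepts to $\Ft$, namely
$v_a(C)=C(a)$. Two instances $a,a'$ are \emph{equivalent on} a class $\cZ$
if $v_a$ and $v_{a'}$ coincide on $\cZ$. We denote the number of equivalence
classes by $\nu(\cZ)$.

The \emph{affine dimension} $\dim(\cZ)$ is the dimension of the affine hull
of $\cZ$ in $\Ft^{\cX}$. Since row rank equals column rank, $\dim(\cZ)=r$
means that there are instances $b_1,\ldots,b_r$ such that, as functions
on $\cZ$,
\begin{equation} \label{eq:basis}
1,v_{b_1},\ldots,v_{b_r} \mbox{ are linearly independent and span every }
v_a \enspace .
\end{equation}
A concept in $\cZ$ is then determined by its values on $b_1,\ldots,b_r$.
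Hence $\dim(\cZ)\ge\log|\cZ|$.

\section{Hard Classes and Balanced Classes} \label{sec:hard}

We begin with the property that takes the place of the strong
$S_k$-property.

\begin{definition}[Hard Class]
Let $k\ge0$ be an integer. A concept class $\cR$ is \emph{$k$-hard} if
$\TD_{min}(\cR)>k$, that is, if $|\cR[S]|\neq1$ for every sample $S$ of size
at most $k$.
\end{definition}

\begin{lemma} \label{lem:hard}
Let $\cR$ be $k$-hard.
\begin{enumerate}
\item
If $S$ is a sample of size $i\le k$ and $\cR[S]\neq\emptyset$, then $\cR[S]$
is $(k-i)$-hard.
\item
$|\cR|\ge2^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a sample singles out one concept in $\cR[S]$, then its union with $S$
singles out that concept in $\cR$. This proves the first part. For the second
part, the empty sample shows that $|\cR|\ge2$, which settles the case $k=0$.
If $k\ge1$, split $\cR$ by an instance on which two of its concepts differ.
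Both parts are $(k-1)$-hard, and induction applies.
\end{proof}

The ratio $|\cR|/2^k$ thus measures how far a $k$-hard class is from being as
small as possible. A teacher can lower this ratio whenever some sample of
size $i$ retains a positive fraction of the class that is noticeably less
than $2^{-i}$. The next definition describes the classes in which short
samples offer no such opportunity.

\begin{definition}[Balanced Class]
Put $\theta_1=0.49$, $\theta_2=0.22$ and $\theta_3=0.09$. A concept class
$\cZ$ is \emph{balanced} if, for $i=1,2,3$ and every sample $S$ of size $i$,
either $\cZ[S]=\emptyset$ or $|\cZ[S]|>\theta_i|\cZ|$.
\end{definition}

\noindent
Although balance is an approximate condition, it forces exact linear
relations:

\begin{lemma} \label{lem:xor}
Let $\cZ$ be balanced, let $b$ be an instance such that $v_b$ is not constant
on $\cZ$, and let $\cH$ be one of the two parts into which $b$ splits $\cZ$.
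If the instances $a,a'$ are equivalent on $\cH$ but not on $\cZ$, then
$v_a+v_{a'}$, as a function on $\cZ$, is the indicator function
of $\cZ\sm\cH$.
\end{lemma}

\begin{proof}
By the density of a subset of $\cZ$ we mean its size divided by $|\cZ|$. Let
$\cD=\{C\in\cZ: C(a)\neq C(a')\}$. By assumption
$\emptyset\neq\cD\seq\cZ\sm\cH$. The four labelings of $a,a'$ divide $\cZ$
into four cells. At least one cell inside $\cD$ and at least one cell outside
$\cD$ are non-empty. We distinguish three cases.
\begin{itemize}
\item
Suppose that exactly two cells are non-empty. Their labelings differ on
exactly one of the two instances. So $\cD$ is cut out by a sample of size $1$,
and its density exceeds $0.49$.
\item
Suppose that exactly three cells are non-empty. The two cells whose labelings
differ from the missing labeling on one instance are each cut out by a sample
of size $1$. The three densities then add up to more than $0.49+0.49+0.22$,
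which is impossible.
\item
Suppose that all four cells are non-empty. Then $\cD$ consists of two cells,
and its density exceeds $0.44$.
\end{itemize}
So the density of $\cD$ exceeds $0.44$, and that of $\cH$ exceeds $0.49$. The
remainder $\cZ\sm(\cH\cup\cD)$ has density less than $0.07<\theta_3$. It is a
union of sets $\cZ[S]$ with $S$ a labeling of $\{a,a',b\}$. Since $\cZ$ is
balanced, all these sets are empty. Thus $\cD=\cZ\sm\cH$.
\end{proof}

\noindent
The constants $\theta_i$ were chosen so that, in addition,
\begin{equation} \label{eq:convex}
(2^i\theta)^4+(1-\theta)^4 \le 1 \quad\mbox{ for $i=1,2,3$ and }
0\le\theta\le\theta_i \enspace .
\end{equation}
Indeed, the left-hand side is convex in $\theta$ and equals $1$ at
$\theta=0$. Its values at $\theta=\theta_i$ are
$0.98^4+0.51^4<0.991$, $0.88^4+0.78^4<0.970$ and $0.72^4+0.91^4<0.955$.

\section{The Structure of Small Hard Classes} \label{sec:structure}

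For a concept class $\cC$ and an integer $j$ with $2^j\le|\cC|$, let
\[
\rho_j = \min\{\dim(\cZ): \cZ\seq\cC,\ |\cZ|\ge2^j\} \enspace .
\]
We always have $\rho_j\ge j$, with equality precisely when $\cC$ contains an
affine space of dimension $j$. Our structure theorem reads as follows (an
empty product equals $1$):

\begin{theorem} \label{th:structure}
Every $k$-hard concept class $\cC$ satisfies
\[
\log\nu(\cC) \le 32\left(\frac{|\cC|}{2^k}\right)^4\
\prod_{j=2}^{k-1}\left(1-\frac{1}{\rho_j}\right)^{-1} \enspace .
\]
\end{theorem}

The idea is to pass to smaller and smaller subclasses while keeping many
instances pairwise inequivalent. We measure size by counting only those
concepts that tell some of these instances apart. If these concepts form an
unbalanced class, we may give up many instances, but the size drops enough to
pay for it. If they form a balanced class, Lemma~\ref{lem:xor} shows that
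instances merge only along linear relations. Large affine dimension then lets
us choose an example for which few of them merge.

\begin{proof}
A \emph{configuration} is a triple $(\cR,j,A)$ such that $0\le j\le k$, the
class $\cR\seq\cC$ is $j$-hard, and $A$ is a set of at least two instances
that are pairwise inequivalent on $\cR$. Its \emph{support} and its
\emph{weight} are
\[
\cZ=\{C\in\cR: \mbox{$C$ is not constant on $A$}\}
\quad\mbox{ and }\quad w=|\cZ|/2^j \enspace .
\]
All instances in $A$ are equivalent on $\cR\sm\cZ$. They are therefore
pairwise inequivalent on $\cZ$. In particular $\cZ\neq\emptyset$. We note next
that
\begin{equation} \label{eq:support}
|\cZ|\ge2^{j-1} \enspace .
\end{equation}
This is clear for $j\le1$. For $j\ge2$, pick $C\in\cZ$ and $a,a'\in A$ with
$C(a)\neq C(a')$, and let $S$ label $a,a'$ as $C$ does. Then
$C\in\cR[S]\seq\cZ$, and Lemma~\ref{lem:hard} gives $|\cR[S]|\ge2^{j-1}$.

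Put $\beta_j=32\prod_{i=2}^{j-1}(1-1/\rho_i)^{-1}$, a non-decreasing sequence.
We claim that every configuration satisfies
\begin{equation} \label{eq:claim}
\log|A| \le \beta_j w^4 \enspace .
\end{equation}
This implies the theorem. There is nothing to prove if $\nu(\cC)\le1$, and
otherwise we apply~(\ref{eq:claim}) to $(\cC,k,A)$, where $A$ contains one
instance from each equivalence class.

We prove~(\ref{eq:claim}) by induction on the size of the support. If
$j\le2$, no induction hypothesis is needed. We have $|A|\le2^{|\cZ|}$ and,
by~(\ref{eq:support}), $w\ge1/2$. Hence $\log|A|\le|\cZ|\le4w\le32w^4$.

From now on let $j\ge3$. We shall use the following operation. Let $S$ be a
sample of size $i\le3$ with $\cZ[S]\neq\emptyset$. Partition $A$ according to
equivalence on $\cR[S]$, which is the same as equivalence on $\cZ[S]$, and let
$A_S$ contain one instance from each part. A concept in $\cR[S]$ is constant
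on $A_S$ if and only if it is constant on $A$. In particular $|A_S|\ge2$. By
Lemma~\ref{lem:hard},
\begin{equation} \label{eq:restrict}
(\cR[S],\,j-i,\,A_S) \mbox{ is a configuration with support } \cZ[S]
\enspace .
\end{equation}

\smallskip\noindent
\emph{Case 1: $\cZ$ is not balanced.}
There is a sample $S$ of size $i\in\{1,2,3\}$ such that
$\theta=|\cZ[S]|/|\cZ|$ satisfies $0<\theta\le\theta_i$. The configuration
in~(\ref{eq:restrict}) has smaller support, and its weight is $2^i\theta w$.
Hence
\[
\log|A_S| \le \beta_j(2^i\theta)^4w^4 \enspace .
\]
Let $B$ be a largest part in the above partition of $A$. If $|B|\ge2$, then
$(\cR,j,B)$ is a configuration. Every concept in $\cR[S]$ and every concept in
$\cR\sm\cZ$ is constant on $B$, so the support of this configuration lies in
$\cZ\sm\cZ[S]$. The induction hypothesis gives
\[
\log|B| \le \beta_j(1-\theta)^4w^4 \enspace ,
\]
which is also true if $|B|=1$. As $|A|\le|A_S|\cdot|B|$, adding the two
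inequalities and applying~(\ref{eq:convex}) yields~(\ref{eq:claim}).

\smallskip\noindent
\emph{Case 2: $\cZ$ is balanced.}
Let $r=\dim(\cZ)$. By~(\ref{eq:support}), $r\ge\rho_{j-1}\ge2$. Choose
$b_1,\ldots,b_r$ as in~(\ref{eq:basis}). Each $b_l$ splits $\cZ$ into two
non-empty parts. Let $\cH_l$ be a part of size at most $|\cZ|/2$, and let
$u_l\in\Ft^{\cZ}$ be the indicator function of $\cZ\sm\cH_l$. Since $u_l$ is
either $v_{b_l}$ or $1+v_{b_l}$, the vectors $u_1,\ldots,u_r$ are linearly
independent.

Consider the graph on $\Ft^{\cZ}$ in which two vectors are joined by an edge
\emph{of direction $l$} if their sum is $u_l$. By linear independence, it is a
disjoint union of $r$-dimensional cubes. Any $m$ vertices of a cube span at
most $\frac12m\log m$ edges~\cite{Hart1976}, and summing over the components
gives the same bound for a disjoint union of cubes. We regard $A$ as a set of
$|A|$ vertices of our graph by restricting each $v_a$ to $\cZ$. Choose a
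direction $l$ in which $A$ spans the fewest edges, and let $p$ be their
number. These edges form a matching, so that
\[
\frac{p}{|A|} \le \frac{\log|A|}{2r} \quad\mbox{ and }\quad
\frac{p}{|A|} \le \frac12 \enspace .
\]
Let $S$ be the labeling of $b_l$ with $\cZ[S]=\cH_l$. By Lemma~\ref{lem:xor},
two distinct instances in $A$ are equivalent on $\cH_l$ if and only if they
are joined by an edge of direction $l$. Therefore $|A_S|=|A|-p$. Using
\begin{equation} \label{eq:log}
\log(1-x)\ge-2x \quad\mbox{ for } 0\le x\le1/2 \enspace ,
\end{equation}
we obtain
\[
\log|A_S| \ge \log|A|-\frac{2p}{|A|} \ge
\left(1-\frac{1}{\rho_{j-1}}\right)\log|A| \enspace .
\]
The configuration in~(\ref{eq:restrict}) has the smaller support $\cH_l$, and
its weight is $|\cH_l|/2^{j-1}\le w$. The induction hypothesis gives
$\log|A_S|\le\beta_{j-1}w^4$. Since
$\beta_j=\beta_{j-1}(1-1/\rho_{j-1})^{-1}$, we arrive at~(\ref{eq:claim}).
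\end{proof}

\begin{remark}
\begin{enumerate}
\item
Since $\rho_j\ge j$, the product in Theorem~\ref{th:structure} is at most
$k-1$ for $k\ge2$. A class with $\TD_{min}(\cC)\ge\log|\cC|-O(1)$ thus has only
$|\cC|^{O(1)}$ inequivalent instances. The product cannot be omitted: the
class of all linear functions on $\cX=\Ft^{k+1}$ is $k$-hard, and it has
$|\cC|=\nu(\cC)=2^{k+1}$.
\item
If $h\ge1$ is an integer and $\rho_j\ge j^2$ for all $h<j<k$, then the product
is at most $2h$. So if $\log\nu(\cC)>64h(|\cC|/2^k)^4$, there is some $j>h$
such that $2^j$ concepts of $\cC$ lie in an affine space of dimension less
than $j^2$.
\end{enumerate}
\end{remark}

\section{Implications for Teaching} \label{sec:implications}

\subsection{Arbitrary Concept Classes}

We first show that a class that is easy in the No-Clash model has large
affine dimension. The last step of the proof is the rank argument for fooling
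sets~\cite{DHS1996}.

\begin{lemma} \label{lem:rank}
If $\NCTD(\cZ)\le d$ and $\dim(\cZ)=r$, then
$|\cZ|\le\left(\sum_{i=0}^{d}\binom{r}{i}\right)^2$.
\end{lemma}

\begin{proof}
Let $T$ be an NC-teacher for $\cZ$ with sets of size at most $d$. Define a
$\cZ\times\cZ$ matrix $M$ over $\Ft$ by
\[
M(C,C')=\prod_{a\in T(C)}\bigl(1+C(a)+C'(a)\bigr) \enspace .
\]
This entry is $1$ exactly if $C'$ agrees with $C$ on $T(C)$.
By~(\ref{eq:basis}), each row of $M$ is a polynomial of degree at most $d$ in
$C'(b_1),\ldots,C'(b_r)$, and we may take it to be multilinear. The rank of
$M$ is therefore at most $\sum_{i\le d}\binom{r}{i}$. Because there are no
clashes, the entries $M(C,C')M(C',C)$ form the identity matrix of order
$|\cZ|$. This matrix is a submatrix of the Kronecker product
$M\otimes M^\top$, whose rank is the square of the rank of $M$.
\end{proof}

\begin{corollary} \label{cor:instances}
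If $\cC$ is $k$-hard and $\NCTD(\cC)\le d$ for an integer $d\ge1$, then
\[
\log\nu(\cC) \le 1344\,d\left(\frac{|\cC|}{2^k}\right)^4 \enspace .
\]
\end{corollary}

\begin{proof}
It suffices to bound the product in Theorem~\ref{th:structure} by $42d$. Since
$\rho_j\ge j$, the factors with $j<6d$ contribute at most
$\prod_{j=2}^{6d-1}\frac{j}{j-1}<6d$.

Let $6d\le j\le k-1$. Lemma~\ref{lem:rank} applies to every subclass of $\cC$.
It gives $\sum_{i\le d}\binom{\rho_j}{i}\ge2^{j/2}>2^d$. Hence $\rho_j>d$, and
the sum is at most $(e\rho_j/d)^d$. Consequently
$\rho_j\ge(d/e)2^{j/(2d)}$. With $1-2^{-x}\ge x/2$ for $0\le x\le1$, we get
\[
\sum_{j=6d}^{k-1}\frac{1}{\rho_j} \le
\frac{e}{8d}\cdot\frac{1}{1-2^{-1/(2d)}} \le \frac{e}{2} \enspace .
\]
By~(\ref{eq:log}), $(1-1/\rho_j)^{-1}\le2^{2/\rho_j}$. The factors with
$j\ge6d$ therefore contribute at most $2^e<7$.
\end{proof}

\noindent
We can now prove our main result on teaching.

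\begin{theorem} \label{th:main}
Every concept class $\cC$ with $|\cC|\ge2$ satisfies
\[
\RTD(\cC) \le \log|\cC|-\frac14\log\log|\cC|+\frac12\log\NCTD(\cC)+4
\enspace .
\]
\end{theorem}

\begin{proof}
Put $t=\RTD(\cC)\ge1$, $d=\NCTD(\cC)\ge1$ and $\Delta=\log|\cC|-t$. Choose
$\cC'\seq\cC$ with $\TD_{min}(\cC')=t$, and write $\nu=\nu(\cC')$. The class
$\cC'$ is $(t-1)$-hard. By Lemma~\ref{lem:hard}, $|\cC'|\ge2^t$, and so
$\Delta\ge0$. Corollary~\ref{cor:instances} gives
\[
\log\nu \le 1344\,d\cdot2^{4(\Delta+1)} = 21504\,d\cdot2^{4\Delta} \enspace .
\]
An NC-teacher for $\cC'$ may be assumed to use only one instance from each of
the $\nu$ equivalence classes. Two concepts that received the same labeled
instances would clash. Hence $|\cC'|\le(2\nu+1)^d\le(3\nu)^d$, and so
$t\le d(2+\log\nu)$. Together with $\Delta\le2^{4\Delta}$, this yields
\[
\log|\cC| = t+\Delta \le 2d+21504\,d^2\,2^{4\Delta}+2^{4\Delta}
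\le 2^{16}d^2\,2^{4\Delta} \enspace .
\]
Taking logarithms, we obtain
$\Delta\ge\frac14\log\log|\cC|-\frac12\log d-4$.
\end{proof}

Let $R(N,d)$ be the largest recursive teaching dimension of a class with $N$
concepts and No-Clash teaching dimension at most $d$.
Simon~\cite{Sim2023,Sim2022} proved that $R(N,1)\ge\log N-2\log\log N-O(1)$.
Theorem~\ref{th:main} shows that the second term has the right order, and that
this remains so if the NC-teacher is allowed many more examples:

\begin{corollary}
Fix $\varepsilon>0$. For $1\le d\le(\log N)^{1/2-\varepsilon}$, we have
\[
\log N-2\log\log N-O(1) \le R(N,d) \le \log N-\frac{\varepsilon}{2}\log\log N+4
\enspace .
\]
In particular, $R(N,d)=\log N-\Theta(\log\log N)$ in this range.
\end{corollary}

Some restriction on $d$ is necessary. The powerset of $m$ instances has
recursive teaching dimension $m=\log N$ and No-Clash teaching dimension
$\lceil m/2\rceil$~\cite{KSZ2019}. We do not know where, between
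$\sqrt{\log N}$ and $\frac12\log N$, the loss becomes bounded.

\subsection{Concept Classes Induced by Tournaments}

As in~\cite{Sim2022}, a tournament $G=(V,E)$ induces the class
$\cC(G)=\{C_x:x\in V\}$ over the domain $V$, where $C_x$ is the set of vertices
beaten by $x$. This class has $|V|$ concepts, and $T(C_x)=\{x\}$ is an
NC-teacher for it. The results below rest on one observation.

\begin{lemma} \label{lem:domination}
For every vertex $x$, we have $\TD(C_x,\cC(G))\le1+\gamma(G[C_x])$.
\end{lemma}

\begin{proof}
Let $D$ be a dominating set of $G[C_x]$, and let $y\neq x$. If $y$ beats $x$,
then $x\in C_y\sm C_x$. Otherwise $y\in C_x$, and some $a\in D$ equals $y$ or
beats $y$. Then $a\in C_x\sm C_y$. So $C_x$ and $C_y$ differ on $D\cup\{x\}$.
\end{proof}

Let $g(k)$ be the least order of a tournament $G$ for which $\cC(G)$ is
$k$-hard. It was shown in~\cite{Sim2022} that the strong $S_{k+1}$-property
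suffices for this, so that $g(k)\le F(k+1)$. The weak property gives a bound
from the other side:

\begin{theorem} \label{th:sandwich}
For $k\ge2$, we have $2f(k-1)+1\le g(k)\le F(k+1)$. Moreover, every tournament
$G$ of order $n\ge2$ satisfies
\[
\RTD(\cC(G)) \le \log n-\log\log n+4 \enspace .
\]
\end{theorem}

\begin{proof}
Suppose that $G$ has order $n$ and that $\cC(G)$ is $k$-hard. Some vertex $x$
has $|C_x|\le(n-1)/2$. By Lemma~\ref{lem:domination}, $\gamma(G[C_x])\ge k$. So
$G[C_x]$ has at least $k$ vertices, and no $k-1$ of them form a dominating set.
This is the weak $S_{k-1}$-property. Hence $n\ge2f(k-1)+1$.

Now let $G$ be any tournament of order $n\ge2$, and put $t=\RTD(\cC(G))$.
Choose $W\seq V$ with $\TD_{min}(\{C_x:x\in W\})=t$. Deleting the instances
outside $W$ turns this subclass into $\cC(G[W])$. The concepts stay distinct,
so $\cC(G[W])$ is $(t-1)$-hard. The asserted inequality is immediate if
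$t\le2$ or $t\le\frac12\log n$. Otherwise the first part and~(\ref{eq:known})
give
\[
2n \ge n+1 \ge 2f(t-2)+2 \ge t\,2^{t-2} \ge 2^{t-3}\log n \enspace ,
\]
and it remains to take logarithms.
\end{proof}

\begin{remark} \label{rem:gap}
Suppose that infinitely many tournaments had
$\RTD(\cC(G))\ge\log n-c\log\log n$ for some $c<2$. The proof above would then
give $f(k)=O(k^c2^k)$ for infinitely many $k$, improving on
Erd\H{o}s~\cite{E1963}. Suppose instead that all tournaments had
$\RTD(\cC(G))\le\log n-c\log\log n+O(1)$ for some $c>1$. Then
$F(k)=\Omega(k^c2^k)$, improving on the lower bound in~(\ref{eq:known}).
\end{remark}

For the worst-case teaching dimension, the connection with the problem of
Sch\"utte and Erd\H{o}s is an equivalence. Let $\Gamma(n)$ be the largest value
of $\gamma(G)$ over all tournaments of order at most $n$. Thus $\Gamma(n)>k$ if
and only if $n\ge f(k)$.

\begin{theorem}
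Let $n\ge2$.
\begin{enumerate}
\item
The maximum of $\TD(\cC(G))$ over all tournaments of order at most $n$ is
either $\Gamma(n-1)$ or $\Gamma(n-1)+1$.
\item
Every tournament $G$ of order $n$ satisfies
$\RTD(\cC(G))\le\TD(\cC(G))=O(\VCD(\cC(G)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in the first part follows from Lemma~\ref{lem:domination}. For
the lower bound, take a tournament $H$ of order at most $n-1$ with
$\gamma(H)=\Gamma(n-1)$, and add a vertex $x$ that beats all of $H$. An instance
$a$ distinguishes $C_x$ from $C_y$, where $y\neq x$, exactly if $a$ is a vertex
of $H$ that equals $y$ or beats $y$. Every set that distinguishes $C_x$ from all
other concepts therefore contains a dominating set of $H$.

In the second part, the first inequality is immediate from the definitions.
For the other one, we bound $\gamma(G[C_x])$ by the method
of~\cite{ABKKW2006}. We may assume that $C_x\neq\emptyset$. Apply the minimax
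theorem to the skew-symmetric win-loss matrix of $G[C_x]$. It yields a
probability distribution $\mu$ on $C_x$ such that, for each $y\in C_x$, the
vertices that beat $y$ have at least as much mass as those beaten by $y$. Thus
$\mu(C_x\sm C_y)\ge1/2$ for all $y\in C_x$. The sets $C_x\sm C_y$ form a family
of VC-dimension at most $v=\VCD(\cC(G))$, and $v\ge1$. By the
$\varepsilon$-net theorem~\cite{HW1987,BEHW1989}, for any such family and any
distribution, there are $O(v)$ points that meet all members of mass at least
$1/2$. These points form a dominating set of $G[C_x]$, and
Lemma~\ref{lem:domination} completes the proof.
\end{proof}

\end{document}
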